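# PARALLELOTOPES AS SECTIONS AND SHADOWS OF SYMMETRIC POLYTOPES

Claude

*Autonomous unpublished manuscript*

This paper asks whether a centrally symmetric polytope with few facets must have a high-dimensional central section that is *exactly* a parallelotope. The answer is affirmative. Every symmetric $n$-polytope with at most $2m$ facets has such a section of dimension at least $c\sqrt n/\log^4(em)$, where $c>0$ is an absolute constant, and for $m\ge 2n$ no more than $\sqrt{8n}$ can be guaranteed. For projections in place of sections, the guaranteed dimension is $1+n/\log^2(em/n)$, up to absolute constant factors. It is also shown that, for each positive integer $p$, maximizing the $p$-norm is **NP**-hard over the linear images of any one sequence of symmetric $n$-polytopes whose defining inequalities can be generated in time polynomial in $n$.

## Introduction

Bodlaender, Gritzmann, Klee and van Leeuwen [5] proved that maximizing a $p$-norm is **NP**-hard even over parallelotopes centered at the origin, and thus over a single affine type in each dimension. They identified inscribed parallelotopes as the geometric source of an earlier hardness proof, and conjectured that most symmetric bodies of high dimension admit no full-dimensional one. The polytopes that occur as inputs, however, have relatively few facets. This suggests a question. *Is a large parallelotope present, as a central section or as a linear image, in every symmetric polytope that has few facets?*

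Let $P$ be a symmetric $n$-polytope with at most $2m$ facets. Sections of $P$ that are *close* to parallelotopes have been studied since the work of Figiel and Johnson [7] and Bourgain [6]. For each fixed distortion $1+\varepsilon$, Schechtman and Tomczak-Jaegermann [16] obtained such sections with dimension of order $\sqrt n/(\log m\log\log m)$. Altschuler and Tikhomirov [3] recently obtained the order $(n/\log m)^{1/4}$, thereby proving Pisier's dichotomy conjecture. These results give nothing for $\varepsilon=0$. A facet may be replaced by a cluster of nearly parallel ones without affecting any approximate statement, whereas an exact section must take account of every facet in the cluster.

On the exact side, the closest work is that of Frick, Hosseini, Myzelev, Narnapatti and Vasileuski [10]. Their Corollary 14, which concerns partial sign matrices, implies that $P$ can be projected onto a parallelotope with dimension of order $n/\log^3m$. A projection onto a parallelogram yields a section that is a parallelogram, but we know of no earlier result that guarantees even a 3-dimensional exact section when $m/n$ is large.

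Section 1 contains the definitions. The principal results are as follows.

(Section 2) The largest $k$ such that every such $P$ has a $k$-parallelotope as a linear image is of order $1+n/\log^2(em/n)$, for all $m\ge n$.

(Section 3) Every such $P$ has a central section that is a parallelotope of dimension at least $c\sqrt n/\log^4(em)$. Thus the bound of [16] survives, apart from logarithmic factors, when no distortion at all is permitted. For $m\ge2n$ the bound is best possible to within a factor of order $\log^4(em)$. This is the main result.

(Section 4) In the hardness theorem of [5], the cubes may be replaced by any sequence of symmetric $n$-polytopes whose inequalities can be generated in time polynomial in $n$.

## 1. Sections, shadows, and patterns

Logarithms are natural unless a base is shown. For $m\ge n\ge1$, let $\mathcal C(n,m)$ denote the class of all polytopes

$$P=\{x\in\mathbb R^n:\ |\langle a_i,x\rangle|\le1\ \text{ for }1\le i\le m\},\tag{1}$$

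where $a_1,\dots,a_m$ span $\mathbb R^n$. Redundant inequalities are allowed, so these are the $n$-polytopes that are symmetric about the origin and have at most $2m$ facets. We write $\mathcal A=\{\pm a_1,\dots,\pm a_m\}$. The polar $P^\circ$ is the convex hull of $\mathcal A$.

A *section* of $P$ is its intersection with a linear subspace, and a *shadow* is its image under a linear map. Let $\mathrm{sec}(n,m)$ (resp. $\mathrm{sh}(n,m)$) be the largest $k$ such that every member of $\mathcal C(n,m)$ has a $k$-dimensional parallelotope as a section (resp. shadow).

A *pattern* is a function $\pi$ from a set $D(\pi)$ of indices to $\{-1,1\}$. It is *realized* if some $x\in P$ has $\langle a_i,x\rangle=\pi(i)$ for all $i\in D(\pi)$. A set $S$ of indices is *shattered* if every pattern with domain $S$ is realized. The *load* of a sequence of points $z_1,\dots,z_k$ is the number $\max_i\sum_j|\langle a_i,z_j\rangle|$.

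**Lemma 1.** *(a) $P$ has a $k$-parallelotope as a shadow if and only if some set of $k$ indices is shattered.*

*(b) $P$ has a $k$-parallelotope as a section if and only if some sequence of $k$ points of $\partial P$ has load $1$. In that case it also has one as a shadow.*

**Proof.** (a) If $S$ is shattered, the map $x\mapsto(\langle a_i,x\rangle)_{i\in S}$ carries $P$ onto $[-1,1]^S$. Conversely, suppose that $x\mapsto(\langle b_j,x\rangle)_{j\le k}$ carries $P$ onto $[-1,1]^k$. Write each $b_j\in P^\circ$ as a convex combination of members of $\mathcal A$, and select a member $b_j'$ whose coefficient is positive. If $x\in P$ and $\langle b_j,x\rangle=\pm1$, then $\langle b_j',x\rangle=\langle b_j,x\rangle$. Hence the indices of the $b'_j$ are distinct and form a shattered set.

(b) If $\sum_j[-z_j,z_j]$ is a $k$-dimensional section, the points $z_1,\dots,z_k$ lie in $\partial P$ and have load 1. Conversely, given such points, choose $b_j\in\mathcal A$ with $\langle b_j,z_j\rangle=1$. The load condition forces $\langle b_j,z_l\rangle=0$ for $l\ne j$. Hence the $z_j$ are independent, the point $\sum t_jz_j$ lies in $P$ precisely when all $|t_j|\le1$, and the indices of the $b_j$ form a shattered set. ∎

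In Section 3 we work with real functions on $\Omega=\{-1,1\}^K$. The expectation $\mathbb E$, the norms $\|h\|_q$, and orthogonality of functions refer to the uniform probability measure on $\Omega$. We write $\chi_T(\sigma)=\prod_{j\in T}\sigma_j$ and $\hat h(T)=\mathbb E[h\chi_T]$, and abbreviate $\hat h(\{j\})$ to $\hat h(j)$. Two forms of Bonami's hypercontractive inequality are needed (see [15, Chapters 9–10]):

$$\sum_T\delta^{|T|}\hat h(T)^2\le\|h\|_{1+\delta}^2\qquad\text{for all }h\text{ and }0\le\delta\le1,\tag{2}$$

$$\|h\|_q\le\sqrt q\,\|h\|_2\qquad\text{for affine }h\text{ and }q\ge2.\tag{3}$$

## 2. Shadows

We first show that when no large set is shattered, a short list of sign vectors approximates all realized patterns. The argument is the one-inclusion method of Haussler, Littlestone and Warmuth [12], which is applied to partially defined functions in [2]. It uses the following result of [12]. *If $V\subseteq\{-1,1\}^J$ and no projection of $V$ to $k+1$ coordinates is onto, then the graph joining members of $V$ that differ in one coordinate has an orientation with all outdegrees at most $k$.*

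**Lemma 2.** *Suppose that $1\le k\le m$ and that no set of more than $k$ indices is shattered. Then there is a set $\Sigma=-\Sigma\subseteq\{-1,1\}^m$, of cardinality at most $(em/k)^{4k}$, with the following property. Whenever the signs of the nonzero coordinates of $y\in\mathbb R^m$ form a realized pattern, some $\sigma\in\Sigma$ has $\langle\sigma,y\rangle\ge\frac12\|y\|_1$.*

**Proof.** For each set $J$ of indices, let $V_J$ consist of the realized patterns with domain $J$, and orient its graph as above. Extend each realized pattern $\pi$ to a vector $\sigma^\pi\in\{-1,1\}^m$ as follows. For $i\notin D(\pi)$, consider the extensions of $\pi$ that lie in $V_{D(\pi)\cup\{i\}}$. If there is one, use its value at $i$. If there are two, use the value at the head of the edge that joins them. If there is none, use 1.

Let $\Sigma$ consist of the vectors $\pm\sigma^\pi$ with $|D(\pi)|\le4k$. Then

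$$|\Sigma|\le2\sum_{j\le4k}2^j\binom mj\le2\Big(\frac mk\Big)^{4k}\Big(1+\frac{2k}m\Big)^m\le\Big(\frac{em}k\Big)^{4k}.$$

Now let $y$ be as described, with $\|y\|_1=1$. Draw indices $i_1,\dots,i_{4k}$ independently with probabilities $|y_i|$. Let $J$ be the set of indices drawn, let $\tau\in V_J$ be the sign pattern of $y$ on $J$, and let $\pi_r$ be its restriction to $\{i_s:s\ne r\}$. The vector $\sigma^{\pi_r}$ can differ from $\tau$ at $i_r$ only if $i_r$ was drawn just once and an edge leaves $\tau$ in direction $i_r$. This happens for at most $k$ values of $r$, so by symmetry it happens for $r=4k$ with probability at most $\frac14$. Fixing $i_1,\dots,i_{4k-1}$ suitably, we obtain $\sigma\in\Sigma$ that disagrees with the signs of $y$ on a set of probability at most $\frac14$. Then $\langle\sigma,y\rangle\ge\frac12$. ∎

The next lemma is a variant of [10, Lemma 4].

**Lemma 3.** *Suppose that $F:\mathbb R^m\to\mathbb R$ is smooth and even, that $F(0)>0$, and that the set $\{F\le0\}$ is compact. Suppose that at each point of this set the Hessian of $F$ is positive definite on a subspace of codimension at most $d$. If there is a continuous odd map from the sphere $S^{n-1}$ into $\{F<0\}$, then $n\le d+1$.*

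**Proof.** Let $G(y)=F(y)+y^TBy$, where $B$ is positive definite and so small that $G<0$ on the image of the sphere. For $y\ne0$, the map $B\mapsto By$ carries the symmetric matrices onto $\mathbb R^m$. By parametric transversality we may therefore choose $B$ so that all nonzero critical points of $G$ are nondegenerate.

Take a regular value $\gamma<0$ that exceeds the maximum of $G$ on the image of the sphere. The set $\{G\le\gamma\}$ is compact and misses the origin, and the critical points in it have index at most $d$. Hence its quotient $M$ by $y\mapsto-y$ has the homotopy type of a cell complex of dimension at most $d$ [14, Theorem 3.5 and the remark following it].

The composite $\mathbb{RP}^{n-1}\to M\to\mathbb{RP}^{m-1}$ is induced by an odd map of spheres. It therefore pulls the mod 2 class of the canonical double cover back to the corresponding class of $\mathbb{RP}^{n-1}$, whose $(n-1)$st power is nonzero. Thus $H^{n-1}(M;\mathbb Z_2)\ne0$, and $n-1\le d$. ∎

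The idea of bounding a Morse index by a trace, used in the next proof, is also taken from [10]. Lemma 2 saves one of the three logarithms that occur there, and our choice of $F$ reduces each of the other two from $\log m$ to $\log(em/k)$.

**Theorem 4.** *If $P\in\mathcal C(n,m)$ and $k$ is the largest cardinality of a shattered set, then $n\le10^4\,k\log^2(em/k)$.*

**Proof.** Any facet provides a shattered singleton, so $k\ge1$. Set

$$L=\log(em/k),\qquad\delta=e^{-L},\qquad\lambda=17kL.$$

For $y\in\mathbb R^m$ let $r_i=(y_i^2+\delta^2)^{1/2}$ and $R=\sum r_i$. Then $R^2$ is a convex function of $y$, and $\|y\|_1\le R\le\|y\|_1+\lambda$.

Let $\rho$ be the smooth even function with $\rho(0)=\rho'(0)=0$ and

$$\rho''(t)=(t^2+\delta^2)^{-1/2}-(t^2+1)^{-1/2}>0.$$

The derivative $\rho'(t)=\operatorname{arsinh}(t/\delta)-\operatorname{arsinh}t$ increases to $L$, so $0\le\rho(t)\le L|t|$. Also, $\rho''(y_i)\ge1/(2r_i)$ when $r_i\le\frac12$. With $\Sigma$ as in Lemma 2, define

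$$\Lambda(y)=\log\Big(\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}e^{\langle\sigma,y\rangle}\Big),\qquad F(y)=\frac1{8L}\sum_i\rho(y_i)+\frac{R^2}{32\lambda}-\Lambda(y).$$

Then $F$ is smooth and even, and $F(0)>0$. Since $\Lambda(y)\le\|y\|_1\le R$, the inequality $F(y)\le0$ implies $R\le32\lambda$. In particular, $\{F\le0\}$ is compact.

Consider a point of this set, and let $I=\{i:r_i\le\frac12\}$. At most $64\lambda$ indices lie outside $I$. The Hessian of $\Lambda$ is the covariance matrix of a random sign vector, so its restriction $C$ to $\mathbb R^I$ is positive semidefinite with diagonal entries at most 1. On $\mathbb R^I$ the Hessian of $F$ dominates $\Delta-C$, where $\Delta$ is diagonal with entries $1/(16Lr_i)$. The matrix $\Delta^{-1/2}C\Delta^{-1/2}$ has trace at most $16LR\le512L\lambda$, so at most $512L\lambda$ of its eigenvalues are $\ge1$. Thus the Hessian of $F$ is positive definite on a subspace of codimension at most $576L\lambda=9792kL^2$.

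There are finitely many patterns and $P$ is compact. Hence there is an $\eta\in(0,1)$ such that a pattern $\pi$ is realized whenever some $x\in P$ has $\pi(i)\langle a_i,x\rangle>1-\eta$ for all $i\in D(\pi)$. For $x\in\partial P$, form the nonzero vector with coordinates

$$\operatorname{sign}\langle a_i,x\rangle\cdot\max\{0,\ |\langle a_i,x\rangle|-1+\eta\},$$

and let $y(x)$ be its positive multiple of 1-norm $\lambda$. The map $x\mapsto y(x)$ is continuous and odd, and the sign pattern of $y(x)$ is realized. By Lemma 2,

$$F(y(x))\le\frac\lambda8+\frac\lambda8-\frac\lambda2+4kL<0.$$

Lemma 3 now yields $n\le9792kL^2+1$. ∎

To show that the square of the logarithm is necessary, we need polytopes with few facets that have no parallelogram as a shadow. The polars of the polytopes of Adiprasito, Avvakumov and Karasev [1] have this property. With the improvement in [9], they have $\exp O(\sqrt{r\log r})$ facets in dimension $r$. For a matching bound we use instead the Hanner polytopes with few vertices and few facets that appear in [8].

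**Lemma 5.** *For each $r\ge1$ there is a symmetric $r$-polytope with at most $2^{10\sqrt r}$ facets that has no parallelogram as a shadow.*

**Proof.** Let $H_1=[-1,1]$, and let $H_r=(H_{\lfloor r/2\rfloor}\times H_{\lceil r/2\rceil})^\circ$ for $r\ge2$. Let $V_t$ and $F_t$ be the largest numbers of vertices and of facets of $H_r$ for $r\le2^t$. Then $V_0=F_0=2$, $V_{t+1}\le2F_t$ and $F_{t+1}\le V_t^2$, whence

$$2V_{t+2}\le(2V_t)^2,\qquad4F_{t+2}\le(4F_t)^2.$$

Thus $V_{2s}F_{2s}\le32^{2^s}$. Taking the least $s$ with $4^s\ge r$, we find at most $2^{10\sqrt r}$ pairs $(v,w)$ in which $v$ is a vertex of $H=H_r$ and $w$ is a vertex of $H^\circ$.

These polytopes have the following property.

$(*)$ *If $u\ne0$, and the vertices $v$ and $w$ maximize $\langle u,\cdot\rangle$ over $H$ and $H^\circ$ respectively, then $\langle v,w\rangle=1$.*

Indeed, $(*)$ holds for $H_1$ and is preserved by polarity. For a product $H'\times H''$, write $u=(u',u'')$ and $v=(v',v'')$, and assume without loss of generality that $w=(w',0)$. Then $u'\ne0$, and $\langle v,w\rangle=\langle v',w'\rangle=1$ by $(*)$ for $H'$.

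Let $P$ be defined by the inequalities $\langle v+w,x\rangle\le1$ for all pairs $(v,w)$. If equality holds at $x\in P$, then $x\neq0$, and $v$ and $w$ maximize $\langle x,\cdot\rangle$. Suppose that the indices of $v+w$ and $\tilde v+\tilde w$ form a shattered pair. By $(*)$, the pattern $(1,1)$ gives $\langle v,\tilde w\rangle=1$, while the pattern $(1,-1)$ gives $\langle v,-\tilde w\rangle=1$. This is impossible, and Lemma 1(a) applies. ∎

**Theorem 6.** *There are absolute constants $c,C>0$ such that for all $m\ge n\ge1$,*

$$c\Big(1+\frac n{\log^2(em/n)}\Big)\le\mathrm{sh}(n,m)\le C\Big(1+\frac n{\log^2(em/n)}\Big).$$

**Proof.** Let $s=\log(em/n)\ge1$. With $k$ as in Theorem 4 and $u=n/k\ge1$, that theorem says that $\sqrt u\le100(s+\log u)$. Hence either $\sqrt u\le200s$, or $\sqrt u\le200\log u$ and $u$ is bounded by an absolute constant. In both cases $u=O(s^2)$. Since also $k\ge1$, the lower bound follows.

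When $m/n<2^{10}$, the upper bound follows from $\mathrm{sh}(n,m)\le n$. Otherwise let $r=\lfloor(\frac1{10}\log_2(m/n))^2\rfloor$, which is of order $s^2$. Form a product of $\lceil n/r\rceil$ polytopes from Lemma 5 whose dimensions are at most $r$ and have sum $n$. It has at most $n2^{10\sqrt r}\le m$ facets, and a shattered set includes at most one index from each factor. ∎

## 3. Sections

A shattered set of size $K$ provides a point $x(\sigma)\in P$ above each vertex $\sigma$ of a $K$-cube. For a section, these points must depend *linearly* on $\sigma$. We achieve this on a random set $S$ of $k$ coordinates by averaging over the other coordinates with two weights. The first weight prevents the slack in any inequality from being concentrated on very few points. The second removes the nonlinear terms exactly. The second weight may take negative values, so it will be necessary to verify that the averages still lie in $P$.

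**Lemma 7.** *Suppose that $\mathcal G$ is a family of at most $N/2$ nonnegative functions on $\Omega$, invariant under the substitution $\sigma\mapsto-\sigma$. Then there is an even function $w:\Omega\to[0,1]$ such that $\mathbb Ew\ge\frac12$ and $wg\le N\,\mathbb E[wg]$ everywhere, for each $g\in\mathcal G$.*

**Proof.** For $\eta>0$, the formula

$$(\Psi w)(\sigma)=\min\Big(\{1\}\cup\Big\{\frac{N\,\mathbb E[wg]+\eta}{g(\sigma)}:\ g\in\mathcal G,\ g(\sigma)>0\Big\}\Big)$$

defines a continuous map of the set of even functions $\Omega\to[0,1]$ into itself. By Brouwer's theorem it has a fixed point $w$. Then $wg\le N\mathbb E[wg]+\eta$ for each $g$, and at every point where $w<1$ there is equality for some $g$. By Markov's inequality, a given $g$ yields equality on a set of measure at most $1/N$. Hence $\mathbb Ew\ge\frac12$. Now let $\eta\to0$ and pass to a convergent subsequence. ∎

The estimates in the next lemma are standard.

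**Lemma 8.** *Suppose that $L\ge1$, $0\le g\le e^L$ and $\mathbb Eg=1$. Then $\sum_j\hat g(j)^2\le2L$. Further, if $\lambda(\sigma)=1+\sum_{j\in S}t_j\sigma_j$ with $|S|=k\ge1$ and all $|t_j|\le1$, then $\|\lambda g\|_{1+1/L}\le9\sqrt{kL}$.*

**Proof.** Let $b=\sum\hat g(j)^2$. Jensen's inequality for the density $g$ gives

$$e^b\le\mathbb E\Big[g\exp\sum_j\hat g(j)\sigma_j\Big]\le e^Le^{b/2},$$

so $b\le2L$. Next, let $q=1+1/L\le2L$. Since $g^q\le eg$, it follows with the aid of (3) that

$$\|\lambda g\|_q\le e\,\big(\mathbb E[g|\lambda|^q]\big)^{1/q}\le e\,\big(\mathbb E[g|\lambda|^{2L}]\big)^{1/(2L)}\le e^{3/2}\|\lambda\|_{2L}\le e^{3/2}\sqrt{2L(k+1)}\le9\sqrt{kL}.\qquad∎$$

The second weight comes from the following lemma. Its proof combines (2) with a dimension count in the manner of Smolensky [17].

**Lemma 9.** *Let $V$ be a linear space of functions on $\Omega$, of dimension at most $n$. Suppose that $k\ge3$, $0<\delta\le1$ and $\delta^2K\ge4k$. For each $k$-set $S\subseteq\{1,\dots,K\}$, let*

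$$W_S=\operatorname{span}\{\chi_Tv:\ v\in V,\ T\subseteq S,\ |T|\ge3\},$$

*and let $\mathcal T_S$ be a finite family of functions $f$ with $\|f\|_{1+\delta}\le A$. Then, except for a proportion at most*

$$64\,nA^2\Big(\frac k{\delta^2K}\Big)^3$$

*of the sets $S$, there is a function $U$ orthogonal to $W_S$ such that $|\mathbb E[Uf]-\mathbb Ef|\le\frac14$ for all $f\in\mathcal T_S$.*

**Proof.** Call $S$ *bad* if there is no such $U$, and let $\beta$ be the proportion of bad sets. When $S$ is bad, the affine space

$$\{(\mathbb Ef-\mathbb E[Uf])_{f\in\mathcal T_S}:\ U\perp W_S\}$$

misses the cube $[-\frac14,\frac14]^{\mathcal T_S}$. Strict separation yields a function $h_S=\sum c_ff$, with $\sum|c_f|=1$, such that $\mathbb Eh_S-\mathbb E[Uh_S]>\frac14$ for all $U\perp W_S$. A linear function that is bounded above on a linear space vanishes there. Consequently

$$h_S\in W_S,\qquad\mathbb Eh_S>\tfrac14,\qquad\|h_S\|_{1+\delta}\le A.$$

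Having fixed these functions, let $K'=\lfloor\delta^2K\rfloor$ and $Q=\binom{K'}k$, and choose a $K'$-subset $J$ of $\{1,\dots,K\}$ uniformly at random. Form the square matrix $M$, indexed by the bad subsets of $J$, with entries

$$M_{S,S'}=\mathbb E[h_S\chi_S\chi_{S'}]=\hat h_S(S\triangle S').$$

Row $S$ is the image of the function $h_S\chi_S$ under a linear map that does not depend on $S$. All these functions lie in the span of the products $\chi_Rv$ with $v\in V$, $R\subseteq J$ and $|R|\le k-3$. For $1\le i\le k$, the ratio $\binom{K'}{i-1}/\binom{K'}i$ is at most $4k/(3\delta^2K)\le\frac13$. Hence

$$\operatorname{rank}M\le n\sum_{i\le k-3}\binom{K'}i\le4nQ\Big(\frac k{\delta^2K}\Big)^3.$$

The expected number of rows is $\beta Q$, so the expected trace of $M$ is at least $\beta Q/4$. Given that $S\subseteq J$, the probability that another $k$-set $S'$ lies in $J$ is at most $(K'/K)^{|S'\setminus S|}\le\delta^{|S\triangle S'|}$. By (2), the expected sum of the squares of the entries of $M$ is therefore at most $\beta QA^2$.

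For any real square matrix, the square of the trace is at most the rank times the sum of the squares of the entries. Averaging this inequality over $J$ gives

$$\Big(\frac{\beta Q}4\Big)^2\le4nQ\Big(\frac k{\delta^2K}\Big)^3\beta QA^2,$$

which is the asserted bound. ∎

**Theorem 10.** *There is an absolute constant $c>0$ such that for all $m\ge n\ge1$,*

$$\mathrm{sec}(n,m)\ge\frac{c\sqrt n}{\log^4(em)}.$$

**Proof.** Let $\ell=\log(em)$. We show that if $\varepsilon$ is a sufficiently small absolute constant and $k$ is an integer with

$$3\le k\le\varepsilon\sqrt n/\ell^4,$$

then each $P\in\mathcal C(n,m)$ has a $k$-parallelotope as a section. Since 1-dimensional sections are parallelotopes, the theorem then follows with $c=\varepsilon/3$. The displayed condition implies that $n$ is large and that $\ell\le n^{1/8}$. All constants implied by $O(\cdot)$ below are absolute and independent of $\varepsilon$.

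*The first weight.* By Theorem 4 we may assume that $\{1,\dots,K\}$ is shattered, where $10^{-4}n/\ell^2\le K\le n$. Choose an odd map $x:\Omega\to P$ such that

$$\langle a_j,x(\sigma)\rangle=\sigma_j\qquad(1\le j\le K).\tag{4}$$

For $a\in\mathcal A$, define the *slack* $s_a(\sigma)=1-\langle a,x(\sigma)\rangle\ge0$. Set

$$d=\lceil12\ell/\log n\rceil,\qquad L=26\ell.$$

By a *pair* we mean $(a,\pi)$, where $a\in\mathcal A$ and $\pi$ is a pattern on fewer than $d$ of the indices $1,\dots,K$. Let $\mathbf 1_\pi$ be the indicator of the set of $\sigma\in\Omega$ that extend $\pi$. The number of pairs is at most

$$2m(2K+1)^{d-1}\le2m\,n^{2(d-1)}\le e^{25\ell}\le e^L/2.$$

The substitution $\sigma\mapsto-\sigma$ carries $s_a\mathbf 1_\pi$ to $s_{-a}\mathbf 1_{-\pi}$. Hence Lemma 7 applies to these functions with $N=e^L$, and yields an even weight $w$.

Call $(a,\pi)$ *live* if $ws_a\mathbf 1_\pi$ is not identically zero. For a live pair, the function

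$$g_{a,\pi}=\frac{ws_a\mathbf 1_\pi}{\mathbb E[ws_a\mathbf 1_\pi]}$$

satisfies the hypotheses of Lemma 8. Call an index $j\le K$ outside $D(\pi)$ *heavy* for this pair if $|\hat g_{a,\pi}(j)|>1/(8L)$, and *light* otherwise. By Lemma 8, a live pair has at most $128L^3$ heavy indices.

A *chain* consists of a vector $a\in\mathcal A$ and a sequence of $d$ distinct indices $j_1,\dots,j_d$, each with a sign, subject to the following condition. For $0\le t<d$, if $\pi_t$ is the pattern formed by the first $t$ signed indices, then $(a,\pi_t)$ is live and $j_{t+1}$ is heavy for it.

*The choice of $S$ and the second weight.* Let $V$ be the space of the functions $w\langle b,x(\cdot)\rangle$ with $b\in\mathbb R^n$, and define $W_S$ as in Lemma 9. Let $\mathcal T_S$ consist of the functions

$$\Big(1+\sum_{j\in S}t_j\sigma_j\Big)g_{a,\pi},\qquad t\in\{-1,0,1\}^S,\quad(a,\pi)\text{ live}.$$

We claim that some $k$-set $S\subseteq\{1,\dots,K\}$ has the following three properties:

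(i) no chain has all of its indices in $S$;

(ii) for each live pair, the sum of $|\hat g_{a,\pi}(j)|$ over the light indices $j\in S$ is at most $\frac12$;

(iii) there is a function $U\perp W_S$ with $|\mathbb E[Uf]-\mathbb Ef|\le\frac14$ for all $f\in\mathcal T_S$.

It suffices to show that for a uniformly random $S$, each property fails with probability at most $\frac14$.

There are at most $2m(256L^3)^d$ chains, and the indices of a given chain lie in $S$ with probability at most $(k/K)^d$. Now $256L^3k/K=O(\varepsilon\ell/\sqrt n)$, which is at most $n^{-1/4}$ when $\varepsilon$ is small. Hence (i) fails with probability at most $2me^{-3\ell}<\frac14$.

For (ii), fix a live pair. Let $b_j=|\hat g_{a,\pi}(j)|$ for light $j$ and $b_j=0$ for all other $j$, and let $Z=\sum_{j\in S}b_j$. By Lemma 8 and the Cauchy–Schwarz inequality, the mean $\mu$ of $Z$ is at most $k\sqrt{2L/K}=O(\varepsilon)$, so we may assume that $\mu\le\frac18$. Since $8Lb_j\le1$, we have $e^{8Lb_j}\le1+16Lb_j$. By Maclaurin's inequality, the mean of $e^{8LZ}$ is at most

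$$\Big(\frac1K\sum_je^{8Lb_j}\Big)^k\le e^{16L\mu}\le e^{2L}.$$

Thus $Z>\frac12$ with probability at most $e^{-2L}$. Summing over the live pairs shows that (ii) fails with probability at most $e^{-L}<\frac14$.

For (iii), apply Lemma 9 with $\delta=1/L$ and $A=9\sqrt{kL}$, as Lemma 8 permits. The condition $\delta^2K\ge4k$ holds for small $\varepsilon$, because $\delta^2K$ is at least a constant multiple of $n/\ell^4$. The probability of failure is

$$O(nk^4L^7/K^3)=O(k^4\ell^{13}/n^2)=O(\varepsilon^4),$$

which is at most $\frac14$ for small $\varepsilon$. That establishes the claim.

Fix such $S$ and $U$. Both $W_S$ and $\mathcal T_S$ are invariant under $\sigma\mapsto-\sigma$, so we may replace $U$ by its even part.

*Linearity.* For $\tau\in\{-1,1\}^S$, define

$$y(\tau)=\mathbb E[\,Uwx\mid\sigma_S=\tau\,],\qquad\gamma(\tau)=\mathbb E[\,Uw\mid\sigma_S=\tau\,],$$

where $\sigma_S$ is the restriction of $\sigma$ to $S$. The Fourier coefficient of $y$ at $T\subseteq S$ is $\mathbb E[Uwx\chi_T]$. It vanishes for even $|T|$ because $Uwx$ is odd, and for $|T|\ge3$ because $U\perp W_S$. Hence

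$$y(\tau)=\sum_{j\in S}\tau_jy_j$$

for certain vectors $y_j\in\mathbb R^n$.

By (4), $\gamma(\tau)=\tau_j\langle a_j,y(\tau)\rangle$ for every $j\in S$. Thus any nonconstant monomial of $\gamma$ has degree 2 and involves every $j\in S$. Since $k\ge3$, the function $\gamma$ is constant, and

$$\langle a_j,y_j\rangle=\gamma\qquad(j\in S).\tag{5}$$

Property (iii), with $t=0$ and the empty pattern, gives $\mathbb E[Uws_a]\ge\frac34\mathbb E[ws_a]$ for each $a\in\mathcal A$. (If the pair is not live, both sides are zero.) Since $s_a+s_{-a}=2$, it follows that $\gamma=\mathbb E[Uw]\ge\frac34\mathbb Ew>0$.

*Containment.* Fix $a\in\mathcal A$, and consider the affine function

$$\varphi(\tau)=\gamma-\langle a,y(\tau)\rangle=\mathbb E[\,Uws_a\mid\sigma_S=\tau\,].$$

We show that $\varphi(\tau)\ge0$ for each $\tau\in\{-1,1\}^S$. Begin with the empty pattern $\pi$. As long as $(a,\pi)$ is live and has a heavy index $j\in S$, extend $\pi$ by setting $\pi(j)=\tau_j$. By (i), this process stops after fewer than $d$ steps. For the final $\pi$, let $D=D(\pi)$ and

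$$\lambda(\sigma)=1+\sum_{j\in S\setminus D}\tau_j\sigma_j.$$

Because $\varphi$ is affine and $\tau$ extends $\pi$,

$$\varphi(\tau)=2^{|D|}\,\mathbb E[\varphi(\sigma_S)\,\lambda\,\mathbf 1_\pi]=2^{|D|}\,\mathbb E[U\lambda\,ws_a\mathbf 1_\pi].$$

If $(a,\pi)$ is not live, this is zero. If it is live, then $\varphi(\tau)$ is a positive multiple of $\mathbb E[U\lambda g_{a,\pi}]$, and every index in $S\setminus D$ is light. By (iii) and (ii),

$$\mathbb E[U\lambda g_{a,\pi}]\ge1+\sum_{j\in S\setminus D}\tau_j\hat g_{a,\pi}(j)-\frac14\ge\frac14.$$

We have proved that $\sum_{j\in S}\tau_j\langle a,y_j\rangle\le\gamma$ for all $a\in\mathcal A$ and all $\tau$. Together with (5), this shows that the $k$ points $y_j/\gamma$ lie in $\partial P$ and have load 1. Lemma 1(b) completes the proof. ∎

That the order $\sqrt n$ cannot be exceeded goes back to [7]. For exact sections a simple example suffices.

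**Theorem 11.** *If $m\ge2n$, then $\mathrm{sec}(n,m)\le\sqrt{8n}$.*

**Proof.** The $n\times n$ Hartley matrix $Q$, with entries $n^{-1/2}(\cos(2\pi ij/n)+\sin(2\pi ij/n))$, is orthogonal, and its entries are at most $\sqrt{2/n}$ in absolute value. Let

$$P=\{x:\ \|x\|_\infty\le1,\ \|Qx\|_\infty\le1\}.$$

Since $\|z\|_\infty\le\sqrt{2/n}\,\|Qz\|_1$ and $\|Qz\|_\infty\le\sqrt{2/n}\,\|z\|_1$, each $z\in\partial P$ has $\|z\|_1+\|Qz\|_1\ge\sqrt{n/2}$. If $k$ such points have load 1, summation over the $2n$ inequalities gives $k\sqrt{n/2}\le2n$. ∎

In the language of real normed spaces, the lower bounds of Theorems 10 and 6 take the following form.

**Corollary 12.** *Every $n$-dimensional subspace of $\ell_\infty^m$ contains an isometric copy of $\ell_\infty^k$ for some $k\ge c\sqrt n/\log^4(em)$. Every $n$-dimensional quotient of $\ell_1^m$ contains an isometric copy of $\ell_1^k$ for some $k\ge cn/\log^2(em/n)$.*

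Approximate sections of growing dimension exist as soon as $n/\log m\to\infty$ [3]. Lemmas 1 and 5 show that this fails for exact sections, since $\mathrm{sec}(n,m)=1$ when $m\ge2^{10\sqrt n}$. Theorem 10 supplies exact sections of growing dimension when $n/\log^8m\to\infty$. We have not closed the gap between these two conditions.

**Problem 13.** *Does $\mathrm{sec}(n,m)$ tend to infinity whenever $n/\log^2m$ does?*

## 4. Norm-maximization over a single affine type

If $P$ has a $k$-parallelotope as a shadow, then every $k$-parallelotope centered at the origin is a linear image of $P$. Thus, whatever the objective function, maximization over such parallelotopes is a special case of maximization over linear images of $P$.

This observation does not itself yield a polynomial transformation, for we do not know how to find the shadows of Section 2 or the sections of Section 3 in polynomial time. For $p$-norms, however, approximate sections suffice. Their existence is known from [6], and the next lemma constructs them by means of multiplicative weights and the blocking argument of James [13].

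**Lemma 14.** *For each positive integer $d$ and rational $\varepsilon>0$ there are an integer $b\ge1$ and a polynomial-time algorithm with the following property. Given $k\ge2$ and a rational presentation (1) with $n=k^b$ and $m\le n^d$, the algorithm finds $k$ points of $\partial P$ whose load is at most $1+\varepsilon$.*

**Proof.** Fix $r$ with $(1+\varepsilon)^{2^r}\ge4d+3$. Let $b=2^{r+2}$ and $q=k^{2^r}$, so that $n=q^4$. Start with weights $\omega_1=\dots=\omega_m=1$, and repeat the following step $q$ times.

Form $M=\sum\omega_ia_ia_i^T/\sum\omega_i$. The weighted mean of the numbers $a_i^TM^{-1}a_i$ is $n$, so their maximum $\mu$, attained say at $i=h$, is at least $n$. Record the point $z=M^{-1}a_h/\mu$, and put $u_i=|\langle a_i,z\rangle|$. Then $u_h=1$, and all $u_i\le1$ by the Cauchy–Schwarz inequality, so $z\in\partial P$. Multiply each $\omega_i$ by $1+\lceil q^2u_i\rceil/q$. The rounding keeps all numbers of polynomial size.

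Since $z^TMz=1/\mu\le q^{-4}$, the weighted mean of the $u_i$ is at most $q^{-2}$. Hence each step multiplies $\sum\omega_i$ by at most $1+2/q$, while it multiplies $\omega_i$ by at least $1+qu_i\ge q^{u_i}$. The load $\nu$ of the $q$ recorded points therefore satisfies $q^\nu\le e^2m\le q^{4d+3}$, so $\nu\le(1+\varepsilon)^{2^r}$.

Now suppose that $t^2$ points of $\partial P$ have load at most $\theta^2$, and divide them into $t$ groups of $t$. If some group has load at most $\theta$, retain it. Otherwise, each group has a signed sum outside $\theta P$, whose signs are read from an index $i$ at which the group's load is attained. Scaling these $t$ sums down to $\partial P$ gives points of load at most $\theta$. Applying this reduction $r$ times completes the construction. ∎

A related theorem of Bhattiprolu, Lee and Naor [4] shows, under the Small Set Expansion Hypothesis, that general quadratic forms are hard to maximize over a broad class of symmetric bodies. In the following result the objective is convex and no unproved hypothesis is used. When $P_n=[-1,1]^n$, it is the centered case of [5, Theorem 15].

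**Theorem 15.** *Suppose that for each $n$, $P_n$ is an $n$-polytope with a rational presentation (1) that can be computed in time polynomial in $n$. Then for each positive integer $p$ the following problem is* **NP**-*complete:*

*Instance: Positive integers $n$ and $\beta$; an integral system of inequalities defining the image $P$ of $P_n$ under a nonsingular rational linear map.*

*Question: Is there a point $x\in P$ with $\|x\|_p^p\ge\beta$?*

**Proof.** Membership in **NP** follows by guessing a vertex [5, Theorem 1]. For hardness we use the following fact (see [11]). There is a constant $\alpha<1$ such that, given a graph and a positive integer $t$, it is **NP**-hard to distinguish the case in which some cut has at least $t$ edges from the case in which every cut has at most $\alpha t$ edges.

Fix a rational $\varepsilon>0$ with $2\alpha^{1/p}+\varepsilon<2-5\varepsilon$. Fix $d$ so that for all $n\ge2$, the presentation of $P_n$ has $m\le n^d$. Given a graph, add isolated vertices so that it has $k\ge2$ vertices and at most $k$ edges. Let $n=k^b$, obtain points $z_1,\dots,z_k\in\partial P_n$ from Lemma 14, and choose $b_j\in\mathcal A$ with $\langle b_j,z_j\rangle=1$. Let $T_0:\mathbb R^n\to\mathbb R^n$ have one coordinate $\langle b_u-b_v,x\rangle$ for each edge $uv$, its other coordinates being zero.

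Using linear programming to bound $P_n$, choose a rational $\eta>0$ such that $\eta\|x\|_p\le\varepsilon$ on $P_n$ and $T=T_0+\eta I$ is nonsingular. The latter condition excludes at most $n$ values of $\eta$.

For $x\in P_n$ the numbers $\xi_j=\langle b_j,x\rangle$ lie in $[-1,1]$. The convex function $\sum_{uv}|\xi_u-\xi_v|^p$ attains its maximum over $[-1,1]^k$ at a vertex. Hence, if every cut has at most $\alpha t$ edges,

$$\|Tx\|_p\le(2\alpha^{1/p}+\varepsilon)\,t^{1/p}\qquad\text{for all }x\in P_n.$$

If instead $\tau\in\{-1,1\}^k$ describes a cut with at least $t$ edges, let $x=\sum\tau_jz_j/(1+\varepsilon)\in P_n$. Then $\tau_j\langle b_j,x\rangle\ge(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$ for all $j$, and so

$$\|Tx\|_p\ge(2-5\varepsilon)\,t^{1/p}.$$

The polytope $TP_n$ and the threshold $(2-5\varepsilon)^pt$ therefore distinguish the two cases. Inequalities for $TP_n$ are obtained by inverting $T$, and multiplying $T$ by the denominator of $\varepsilon$ makes the corresponding threshold an integer. ∎
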